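\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\ngd}{\texttt{NoisyGD}}
\newcommand{\ncgd}{\texttt{NoisyCGD}}
\newcommand{\nsgd}{\texttt{NoisySGD}}

\title{Gaussian Simulation for Privacy Amplification by Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex problems, the last iterate of noisy gradient descent can be far more
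private than the whole trajectory. Bok, Su, and Altschuler proved a general
theorem of this kind for Gaussian differential privacy, and deduced the exact
privacy of noisy gradient descent on strongly convex losses. We give a short,
self-contained proof of their theorem, with the same hypotheses and constants.
The proof writes the last iterate as an explicit post-processing of a
\emph{single scalar Gaussian observation}. It needs no composition theorem, no
tensor products of tradeoff functions, and no densities. Its one probabilistic
ingredient is that a sum of independent Gaussians is Gaussian. The known bounds
for full and cyclic batches follow quickly, and a variant of the construction
handles stochastic batches.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

The usual way to train a model with differential privacy (DP)~\cite{dmns06} is
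to add Gaussian noise to every gradient step. If all the iterates are
published, the privacy loss grows without bound. Often only the last iterate is
published, and one would like to know how much privacy this buys.

Feldman, Mironov, Talwar, and Thakurta~\cite{fmtt18} showed that hiding the
iterates helps when the updates are contractive, a phenomenon they called
privacy amplification by iteration. Later work showed that the R\'enyi privacy
loss stays bounded for all time, for strongly convex losses~\cite{cys21,ys22}
and for convex losses on a bounded domain~\cite{at22,abt24}. Bok, Su, and
Altschuler~\cite{bsa24} obtained such bounds in the finer framework of
$f$-DP~\cite{drs22}, which controls the errors of every test between two
adjacent datasets. Their main theorem applies to any two contractive noisy
iterations, and for strongly convex losses it gives the exact answer.

Their proof interpolates between the two runs and peels off one step at a time
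with the adaptive composition theorem for tradeoff functions. Recent
applications to unlearning follow the same route~\cite{bac26a,bac26b}, and
related work on mixing times~\cite{lmc26} uses the stronger, fully adaptive
composition theorem of~\cite{st22}. The conclusion, however, says only that the
last iterate reveals no more than one Gaussian observation does. Can one see
this directly, by building the last iterate out of that observation?

\subsection{Contribution}

We give such a construction, and with it a half-page proof of the main theorem
of~\cite{bsa24}: their Theorem~3.3 and its general form, Theorem~C.3. The proof
starts from the definition of a tradeoff function. It does without the adaptive
composition lemma, the tensor product and its rules, and the two lemmas on
tradeoff functions that~\cite{bsa24} derives from these tools. In their place
is one covariance identity, $vv^\top+(I-vv^\top)=I$.

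The exact bound for strongly convex losses \cite[Theorem~4.2]{bsa24} then takes
a few lines, with no interpolation weights to solve for. We also recover the
other five convergent bounds of \cite[\S4]{bsa24}. The two that concern
stochastic batches lie outside the main theorem, and only for these do we quote
results about $f$-DP. One of them improves by a factor of $2$ in its Gaussian
term. Apart from this, the bounds are all due to~\cite{bsa24}, and what is new
is the proof.

\subsection{Techniques}

A simulator receives one Gaussian number whose mean depends on which of the two
datasets is the true one. It must output a sample of the last iterate on the
true dataset. Since it does not know which dataset that is, it keeps \emph{two
candidate trajectories}, one for each. It turns its input into noise for both,
in such a way that the candidate for the true dataset gets centered Gaussian
noise, while the other candidate is pulled towards it. By the last step the
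candidates coincide, so the simulator never has to choose.

The ingredients have precedents. Proving privacy by simulation from a canonical
pair of distributions is the method of~\cite{kov17}. Smith and
Thakurta~\cite{st22} use it with a Gaussian pair to simulate the full transcript
of an adaptive composition, and Lemma~\ref{lem:lift} below appears in their
proof. Closing a gap by a sequence of small shifts, and the recursion that
tracks the gap, come from~\cite{fmtt18,at22,bsa24}. For related couplings and
changes of measure see~\cite{atw06,bbgg19,ac23,bjrd25}, and for adaptive shifts
see~\cite{lmc26}. The step added here is to run \emph{one and the same} coupled
pair under both hypotheses. This turns the coupling itself into a
post-processing map, and leaves nothing to compose.

\subsection{Outline}

\S\ref{sec:prelim} fixes notation. \S\ref{sec:main} states and proves the main
theorem. \S\ref{sec:bounds} applies it to noisy gradient methods, and
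\S\ref{sec:disc} concludes. The details for cyclic and stochastic batches are
in Appendix~\ref{app:details}.

\section{Preliminaries}\label{sec:prelim}

Vector norms are Euclidean, $x_+=\max\{x,0\}$, and $0^0=1$.

\subsection{Differential privacy}

Two datasets are adjacent if they differ in one record.

\begin{definition}[$f$-DP and GDP \cite{drs22}]\label{def:fdp}
The \emph{tradeoff function} of two random variables $X,X'$, or of their laws,
is
\[
T(X,X')(\alpha)=\inf\{1-\mathbb{E}h(X') : \mathbb{E}h(X)\le\alpha\},
\qquad \alpha\in[0,1],
\]
where $h$ ranges over \emph{tests}, that is, measurable functions with values
in $[0,1]$. For $\mu\ge0$ put $G(\mu)=T(\cN(0,1),\cN(\mu,1))$. An algorithm is
\emph{$f$-DP} if its outputs $X,X'$ on adjacent datasets always satisfy
$T(X,X')\ge f$ pointwise, and \emph{$\mu$-GDP} if it is $G(\mu)$-DP.
\end{definition}

Rescaling shows that $T(\cN(0,\rho^2),\cN(r,\rho^2))=G(r/\rho)$. A smaller
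$\mu$ is a stronger guarantee.

\subsection{Convex optimization}\label{ssec:convex}

Two textbook facts are needed. First, the projection $\Pi$ onto a nonempty
closed convex set $\cK\subseteq\R^d$ is $1$-Lipschitz. Second, if $f$ is
$m$-strongly convex and $M$-smooth (meaning that $\nabla f$ is $M$-Lipschitz),
then $x\mapsto x-\eta\nabla f(x)$ is Lipschitz with constant
\begin{equation}\label{eq:c}
c=\max\{|1-\eta m|,\,|1-\eta M|\}.
\end{equation}
Indeed, for $f\in C^2$ the Jacobian is symmetric with spectrum in
$[1-\eta M,1-\eta m]$, and the general case follows by mollification. Thus
$c<1$ when $m>0$ and $0<\eta<2/M$, while $c=1$ when $m=0$ and $0<\eta\le2/M$.

\subsection{Private optimization algorithms}\label{ssec:algs}

A dataset is a list of losses $f_1,\dots,f_n$ from a family of \emph{gradient
sensitivity} $L>0$: any two members satisfy $\norm{\nabla f(x)-\nabla g(x)}\le
L$ for all $x$. An adjacent dataset has $f'_{i^*}$ in place of $f_{i^*}$. From a
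fixed $X_0$, the algorithms iterate
\[
X_k=\Pi\Big(X_{k-1}-\frac{\eta}{b}\sum_{i\in B_k}\nabla f_i(X_{k-1})+Z_k\Big),
\qquad Z_k\sim\cN(0,\eta^2\sigma^2I),
\]
and publish $X_t$. The batches $B_k$ have size $b$. In $\ngd$ every batch is
$[n]$. In $\ncgd$ they run cyclically through a fixed partition of $[n]$. In
$\nsgd$ they are independent and uniformly random.

\section{Gaussian simulation for $f$-DP}\label{sec:main}

The main theorem concerns two processes with a common start,
\begin{equation}\label{eq:cni}
X_k=\Pi\big(\phi_k(X_{k-1})+Z_k\big),\qquad
X'_k=\Pi\big(\phi'_k(X'_{k-1})+Z'_k\big),
\end{equation}
where each noise vector is $\cN(0,\rho^2I)$, with $\rho>0$, and is independent
of the past. The maps $\phi_k,\phi'_k$ are $c$-Lipschitz, and
$\norm{\phi'_k(x)-\phi_k(x)}\le s_k$ for all $x$. Hence
\begin{equation}\label{eq:lip}
\norm{\phi'_k(x')-\phi_k(x)}\le c\norm{x'-x}+s_k\qquad\text{for all }x,x'.
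\end{equation}

\begin{theorem}[Bok, Su, and Altschuler]\label{thm:main}
Let $0\le\tau<t$, and suppose that $X_\tau,X'_\tau$ have a coupling in which
$\norm{X'_\tau-X_\tau}\le z_\tau$ almost surely. Given nonnegative shifts
$a=(a_{\tau+1},\dots,a_t)$, define
\begin{equation}\label{eq:gap}
z_k=(cz_{k-1}+s_k-a_k)_+,\qquad \tau<k\le t.
\end{equation}
If $z_t=0$, then $T(X_t,X'_t)\ge G(\norm{a}/\rho)$.
\end{theorem}

In \cite[Theorem~C.3]{bsa24} the shifts are written as
$a_k=\lambda_k(cz_{k-1}+s_k)$, with $\lambda_k\in[0,1]$ and $\lambda_t=1$. For
these shifts, \eqref{eq:gap} is their recursion
$z_k=(1-\lambda_k)(cz_{k-1}+s_k)$, and $z_t=0$. So Theorem~\ref{thm:main}
contains that statement.

\subsection{Previous proof, via composition}\label{ssec:prev}

We recall the original argument for comparison only. It introduces a third
process, with $\widetilde X_\tau=X'_\tau$ and
\begin{equation}\label{eq:interp}
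\widetilde X_k=\Pi\big(\lambda_k\phi_k(X_{k-1})
 +(1-\lambda_k)\phi'_k(\widetilde X_{k-1})+Z_k\big),
\end{equation}
and iterates the inequality
$T(\widetilde X_k,X'_k)\ge T(\widetilde X_{k-1},X'_{k-1})\otimes G(a_k/\rho)$
\cite[Lemma~3.2]{bsa24}. This inequality rests on the adaptive composition
lemma \cite[Lemma~C.1]{drs22}. Because the shift is still random given
$\widetilde X_{k-1}$, it also needs a bound for Gaussians with a random mean
\cite[Lemma~C.4]{bsa24}, which is a second application of adaptive composition.
The factors are then collected using the rules for $\otimes$
\cite[Proposition~D.1]{drs22}.

\subsection{Direct proof, via simulation}\label{ssec:new}

For a vector $v$ with $\norm v\le1$, in any dimension, the matrix $I-vv^\top$
is positive semidefinite. For $y\in\R$ let
\[
\Lift_v(y)=yv+(I-vv^\top)^{1/2}\xi,
\]
where $\xi\sim\cN(0,\rho^2I)$ is drawn afresh at each use.

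\begin{lemma}\label{lem:lift}
If $y\sim\cN(r,\rho^2)$, then $\Lift_v(y)\sim\cN(rv,\rho^2I)$.
\end{lemma}
\begin{proof}
It is Gaussian, with mean $rv$ and covariance
$\rho^2vv^\top+\rho^2(I-vv^\top)=\rho^2I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define a randomized map $\Sim$ as follows, reading $0/0$ as $0$. On input
$y\in\R$, set $(Y_{\tau+1},\dots,Y_t)=\Lift_{a/\norm a}(y)$, and independently
draw $(U_\tau,U'_\tau)$ from the given coupling. For $k=\tau+1,\dots,t$, compute
\begin{gather*}
\Delta_k=\phi'_k(U'_{k-1})-\phi_k(U_{k-1}),\qquad
v_k=\frac{\Delta_k}{\max\{a_k,\norm{\Delta_k}\}},\qquad
W_k=\Lift_{v_k}(Y_k),\\
U_k=\Pi\big(\phi_k(U_{k-1})+W_k\big),\qquad
U'_k=\Pi\big(\phi'_k(U'_{k-1})+W_k-a_kv_k\big).
\end{gather*}
Output $\Sim(y)=U_t$.

\smallskip\noindent\emph{The two candidates meet.}
Since $\Pi$ is $1$-Lipschitz, \eqref{eq:lip} gives
\[
\norm{U'_k-U_k}\le\norm{\Delta_k-a_kv_k}=(\norm{\Delta_k}-a_k)_+
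\le\big(c\norm{U'_{k-1}-U_{k-1}}+s_k-a_k\big)_+ .
\]
By induction $\norm{U'_k-U_k}\le z_k$. In particular $U_t=U'_t$.

\smallskip\noindent\emph{The true candidate has the right law.}
Fix $\theta\in\{0,1\}$ and let $y\sim\cN(\theta\norm a,\rho^2)$. By
Lemma~\ref{lem:lift}, the $Y_k$ are independent with
$Y_k\sim\cN(\theta a_k,\rho^2)$. So $Y_k$ is independent of the history
$(U_\tau,U'_\tau,(Y_j,W_j)_{j<k})$, and this history determines $v_k$. By
Lemma~\ref{lem:lift} again, conditionally on the history,
\[
W_k-\theta a_kv_k\sim\cN(0,\rho^2I).
\]
For $\theta=0$ this vector is the noise in the update of $U_k$, so $U_t$ has the
law of $X_t$. For $\theta=1$ it is the noise in the update of $U'_k$, so $U'_t$
has the law of $X'_t$.

\smallskip
Thus $\Sim$ sends $\cN(0,\rho^2)$ to the law of $X_t$, and
$\cN(\norm a,\rho^2)$ to the law of $X'_t$. Any test $h$ between $X_t$ and
$X'_t$ therefore has the same two errors as the test
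$y\mapsto\mathbb{E}h(\Sim(y))$ between these Gaussians. By
Definition~\ref{def:fdp}, $T(X_t,X'_t)\ge G(\norm a/\rho)$.
\end{proof}

\begin{remark}[Arbitrary bounds on the gap]
In \cite[Theorem~3.3]{bsa24}, the $z_k$ in $a_k=\lambda_k(cz_{k-1}+s_k)$ may be
any almost sure bounds on $\norm{X_k-\widetilde X_k}$. To get this version,
replace $\Delta_k$ by $\lambda_k\Delta_k$ in the definition of $v_k$. The
argument about laws is unchanged. For $\theta=0$, if $(U,U')$ is a copy of
$(X,\widetilde X)$ up to time $k-1$, then $\norm{\lambda_k\Delta_k}\le a_k$
almost surely. So $a_kv_k=\lambda_k\Delta_k$, and $U'_k$ obeys
\eqref{eq:interp}. By induction and $\lambda_t=1$, we get $U_t=U'_t$ almost
surely. This holds for $\theta=1$ too, since the two laws of $y$ have the same
null sets.
\end{remark}

\section{Privacy of noisy optimization algorithms}\label{sec:bounds}

We now deduce the convergent bounds of \cite[\S4]{bsa24}. The losses are always
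$M$-smooth with gradient sensitivity $L$. In the \emph{strongly convex setting}
they are $m$-strongly convex with $m>0$, the step size satisfies $0<\eta<2/M$,
and $c<1$ is given by \eqref{eq:c}. In the \emph{constrained convex setting}
they are convex, $0<\eta\le2/M$, $c=1$, and $\cK$ has diameter
$D\in(0,\infty)$. Throughout,
\[
\rho=\eta\sigma,\qquad s=\eta L/b .
\]

\subsection{Noisy gradient descent}\label{ssec:gd}

Here $b=n$, and the two runs have the form \eqref{eq:cni} with $s_k\equiv s$.
The choice $\tau=0$, $z_0=0$, $a_k\equiv s$ gives the familiar divergent bound
$\mu=L\sqrt t/(n\sigma)$. Better shifts give the following.

\begin{theorem}[{\cite[Theorem~4.2]{bsa24}}]\label{thm:gd-sc}
In the strongly convex setting, $\ngd$ is $\mu$-GDP with
\[
\mu=\frac{L}{n\sigma}\sqrt{\frac{1-c^t}{1+c^t}\cdot\frac{1+c}{1-c}} .
\]
If $\eta\le2/(M+m)$, no better tradeoff function holds for all instances.
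\end{theorem}

\begin{theorem}[{\cite[Theorem~4.3]{bsa24}}]\label{thm:gd-proj}
In the constrained convex setting with $t\ge Dn/(\eta L)$, $\ngd$ is $\mu$-GDP
with
\[
\mu=\frac1\sigma\sqrt{\frac{3LD}{\eta n}
 +\frac{L^2}{n^2}\Big\lceil\frac{Dn}{\eta L}\Big\rceil}.
\]
\end{theorem}

One choice of shifts serves for both.

\begin{lemma}\label{lem:shifts}
Let $0\le c\le1$, $s_k\equiv s$, and $N=t-\tau$. Then $z_t=0$ for some shifts
$a$ with
\[
\norm a^2=\frac{\big(c^Nz_\tau+s\sum_{i=0}^{N-1}c^i\big)^2}
 {\sum_{i=0}^{N-1}c^{2i}} .
\]
\end{lemma}
\begin{proof}
Take $a_k=\kappa c^{t-k}$, where $\kappa\ge0$ solves
\begin{equation}\label{eq:balance}
c^Nz_\tau+\sum_{k=\tau+1}^tc^{t-k}(s_k-a_k)=0 .
\end{equation}
This has the stated norm. If the positive part in \eqref{eq:gap} never
truncates, then $z_t$ is the left side of \eqref{eq:balance}. If it truncates at
step $k$, then $z_k=0$ and $a_k>s$. The shifts are nondecreasing, so $z$ stays
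at $0$ from then on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd-sc}]
Apply Lemma~\ref{lem:shifts} and Theorem~\ref{thm:main} with $\tau=0$ and
$z_0=0$. This gives
\begin{equation}\label{eq:exact}
\frac{\norm a^2}{\rho^2}
=\frac{s^2\big(\sum_{i<t}c^i\big)^2}{\rho^2\sum_{i<t}c^{2i}}
=\frac{s^2}{\rho^2}\cdot\frac{(1-c^t)^2}{(1-c)^2}\cdot\frac{1-c^2}{1-c^{2t}}
=\mu^2 .
\end{equation}
For optimality we use the quadratic example of~\cite{bsa24}. If
$\eta\le2/(M+m)$, then $c=1-\eta m$. Take $\cK=\R^d$, $X_0=0$, all
$f_i(x)=\frac m2\norm x^2$, and $f'_{i^*}(x)=\frac m2\norm x^2-L\langle
e,x\rangle$ for a unit vector $e$. Then $\phi_k(x)=cx$ and $\phi'_k(x)=cx+se$.
So $\langle e,X_t\rangle$ and $\langle e,X'_t\rangle$ are Gaussian, with means
$0$ and $s\sum_{i<t}c^i$ and common variance $\rho^2\sum_{i<t}c^{2i}$. By
\eqref{eq:exact}, tests of this coordinate give $T(X_t,X'_t)\le G(\mu)$.
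\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd-proj}]
Apply Lemma~\ref{lem:shifts} and Theorem~\ref{thm:main} with
$N=\lceil D/s\rceil\le t$ and $z_\tau=D$. Since $D^2/N\le Ds$, we get
$\norm a^2=(D+Ns)^2/N\le3Ds+Ns^2=\rho^2\mu^2$.
\end{proof}

\subsection{Noisy cyclic gradient descent}\label{ssec:cgd}

Let there be $l=n/b$ batches and $E=t/l$ epochs, both integers. The same shifts
give the next two bounds; see \S\ref{app:cgd}.

\begin{theorem}[{\cite[Theorem~4.5]{bsa24}}]\label{thm:cgd-sc}
In the strongly convex setting, $\ncgd$ is $\mu$-GDP with
\[
\mu=\frac{L}{b\sigma}\sqrt{1+c^{2l-2}\,\frac{1-c^2}{(1-c^l)^2}\cdot
 \frac{1-c^{l(E-1)}}{1+c^{l(E-1)}}} .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem~4.6]{bsa24}}]\label{thm:cgd-proj}
In the constrained convex setting with $E\ge Db/(\eta L)$, $\ncgd$ is $\mu$-GDP
with
\[
\mu=\frac1\sigma\sqrt{\frac{L^2}{b^2}+\frac{3LD}{\eta bl}
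 +\frac{L^2}{b^2l}\Big\lceil\frac{Db}{\eta L}\Big\rceil}.
\]
\end{theorem}

\subsection{Noisy stochastic gradient descent}\label{ssec:sgd}

These bounds are stated in terms of two operations from~\cite{drs22}. The
tensor product is $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$. For
$p=b/n$, let $f_p(\alpha)=pf(\alpha)+(1-p)(1-\alpha)$, and let $C_p(f)$ be the
largest convex function below both $f_p$ and its inverse. The proofs are in
\S\ref{app:sgd}.

\begin{theorem}[{cf.\ \cite[Theorem~4.9]{bsa24}}]\label{thm:sgd-sc}
In the strongly convex setting, for each $1\le\tau\le t$, $\nsgd$ is $f$-DP with
\[
f=G\Big(\frac{\sqrt2L}{b\sigma}\cdot\frac{c^{t-\tau+1}-c^t}{1-c}\Big)
\otimes C_p\Big(G\Big(\frac{2\sqrt2L}{b\sigma}\Big)\Big)
\otimes C_p\Big(G\Big(\frac{2L}{b\sigma}\Big)\Big)^{\otimes(t-\tau)} .
\]
\end{theorem}

The original has $2\sqrt2$ in place of $\sqrt2$ in the first factor. It also
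lists $\tau=0$, which gives nothing beyond the case $\tau=1$.

\begin{theorem}[{\cite[Theorem~4.10]{bsa24}}]\label{thm:sgd-proj}
In the constrained convex setting, for each $0\le\tau<t$, $\nsgd$ is $f$-DP with
\[
f=G\Big(\frac{\sqrt2D}{\eta\sigma\sqrt{t-\tau}}\Big)
\otimes C_p\Big(G\Big(\frac{2\sqrt2L}{b\sigma}\Big)\Big)^{\otimes(t-\tau)} .
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

The two halves of the proof of Theorem~\ref{thm:main} are independent. The true
candidate has the right law for \emph{every} rule that picks $v_k$ in the unit
ball as a function of the history. Contractivity serves only to make the
candidates meet. For other algorithms with additive Gaussian noise, such as
momentum methods, this suggests looking for privacy bounds by solving a
steering problem.

For stochastic batches, we do not claim that the constants are sharp. The
simulator in \S\ref{app:sgd} turns each observation into noise by a linear map,
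and it would be interesting to know how much a nonlinear map can gain.

\appendix

\section{Deferred details for \S\ref{sec:bounds}}\label{app:details}

Nothing in this appendix is used for Theorems~\ref{thm:main},
\ref{thm:gd-sc}, or~\ref{thm:gd-proj}.

\subsection{Deferred proofs for \S\ref{ssec:cgd}}\label{app:cgd}

The record $i^*$ is used at steps $j,j+l,\dots,t_*$, where $j\in[l]$ and
$t_*=j+(E-1)l$. So $s_k=s$ at these steps, and $s_k=0$ at all others. For
$1\le q\le E-1$, put $\tau=t_*-1-ql$. The steps $\tau+1,\dots,t_*-1$ form $q$
blocks of length $l$, each with sensitivities $(s,0,\dots,0)$. On these steps
take $a_k=\kappa c^{t_*-1-k}$, where $\kappa$ solves \eqref{eq:balance} with
$t_*-1$ in place of $t$ and $N=ql$.

We claim that $z_{t_*-1}=0$. As before, this is clear if \eqref{eq:gap} never
truncates. If it truncates within some block, then $z$ stays at $0$ to the end
of that block. The next block starts from $0$, has the same sensitivities, and
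has shifts that are termwise at least as large. Since \eqref{eq:gap} is
nondecreasing in $z_{k-1}$ and nonincreasing in $a_k$, that block also ends at
$0$, and so do all later ones.

Finally take $a_{t_*}=s$, and $a_k=0$ for $k>t_*$. Then $z_t=0$, so
Theorem~\ref{thm:main} applies with
\begin{equation}\label{eq:cyclic}
\norm a^2=s^2+\frac{\big(c^{ql}z_\tau+sc^{l-1}\sum_{i=0}^{q-1}c^{il}\big)^2}
 {\sum_{i=0}^{ql-1}c^{2i}} .
\end{equation}
When $q=E-1$ we may take $z_\tau=0$, because the two runs have the same law at
time $\tau=j-1$. This also covers $E=1$, where there are no blocks and the
fraction is omitted.

\begin{proof}[Proof of Theorem~\ref{thm:cgd-sc}]
Take $q=E-1$ and $z_\tau=0$, and sum the geometric series in \eqref{eq:cyclic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cgd-proj}]
Let $r=\lceil D/s\rceil\le E$. It suffices to bound the fraction in
\eqref{eq:cyclic} by $(3Ds+rs^2)/l$. If $r<E$, take $q=r$ and $z_\tau=D$, and the
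fraction is $(D+rs)^2/(rl)$. If $r=E$, take $q=E-1$ and $z_\tau=0$, and it is
$(r-1)s^2/l$. Both satisfy the bound.
\end{proof}

\subsection{Deferred proofs for \S\ref{ssec:sgd}}\label{app:sgd}

We quote three facts from \cite[Proposition~D.1, Theorems~1 and~9]{drs22}.
\begin{itemize}
\item[(i)] The product $\otimes$ is well defined, commutative, associative, and
monotone, and $G(\mu)\otimes G(\nu)=G(\sqrt{\mu^2+\nu^2})$.
\item[(ii)] If a statistic changes by at most $r$ in norm between adjacent
datasets, then releasing it with added $\cN(0,\rho^2I)$ noise is $(r/\rho)$-GDP.
\item[(iii)] Running an $f$-DP mechanism on a uniformly random set of $b$ out of
$n$ records is $C_{b/n}(f)$-DP.
\end{itemize}
We also use the standard matrix form of Lemma~\ref{lem:lift}
(cf.~\cite{xwzk22}), which has the same proof. If $A$ has operator norm at most
$1$ and $Y\sim\cN(u,\rho^2I)$, then
$\Lift_A(Y)=AY+(I-AA^\top)^{1/2}\xi$ has law $\cN(Au,\rho^2I)$.

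\begin{proposition}\label{prop:sgd}
Suppose that two runs of $\nsgd$ on adjacent datasets can be coupled to lie
within distance $z_\tau$ at time $\tau<t$. For $\tau<k\le t$, let $a_k\ge0$ and
$\gamma_k\in\{1,\sqrt2\}$, where $\gamma_k=1$ is allowed only if $a_k=0$. Put
$z_k=(cz_{k-1}-a_k)_+$. If $z_t=0$, then
\[
T(X_t,X'_t)\ge G\big(\sqrt2\norm a/\rho\big)\otimes
\bigotimes_{k=\tau+1}^tC_p\big(G(2\gamma_ks/\rho)\big).
\]
\end{proposition}

\begin{proof}
As in \cite{abt24,bsa24}, generate a uniform batch by drawing $b$ indices from
$[n]\setminus\{i^*\}$ without replacement, marking one at random, and replacing
it by $i^*$ if an independent $V_k\sim\mathrm{Ber}(p)$ equals $1$. Let $\psi_k$
be the gradient step for the unmodified batch. Let $\phi_k,\phi'_k$ be the steps
for the modified batch on the two datasets. (If $b=n$, then $V_k=1$ and we put
$\psi_k=\phi_k$.) These maps are $c$-Lipschitz and independent of $V_k$, and
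$\phi_k,\phi'_k$ are everywhere within $s$ of $\psi_k$.

For $\theta\in\{0,1\}$, the simulator is given the independent vectors
\[
Y_k=\gamma_k\big(\theta a_k,\ \sqrt2s(1-\theta)V_k,\ \sqrt2s\,\theta V_k\big)
+\cN(0,\rho^2I_3),\qquad\tau<k\le t,
\]
but sees neither $\theta$ nor the $V_k$. It draws $(U_\tau,U'_\tau)$ from the
coupling. At step $k$ it draws $(\psi_k,\phi_k,\phi'_k)$ afresh and sets
\[
\Delta_k=\psi_k(U'_{k-1})-\psi_k(U_{k-1}),\qquad
g_k=(\phi_k-\psi_k)(U_{k-1}),\qquad g'_k=(\phi'_k-\psi_k)(U'_{k-1}).
\]
Let $v_k=\Delta_k/\max\{a_k,\norm{\Delta_k}\}$ if $a_k>0$, and $v_k=0$
otherwise. The $d\times3$ matrix
\[
A_k=\frac1{\gamma_k}\Big[\,v_k\quad\frac{g_k}{\sqrt2s}\quad
 \frac{g'_k}{\sqrt2s}\,\Big]
\]
has squared Frobenius norm at most $(\norm{v_k}^2+1)/\gamma_k^2\le1$. So the
simulator can set
\[
W_k=\Lift_{A_k}(Y_k),\qquad U_k=\Pi\big(\psi_k(U_{k-1})+W_k\big),\qquad
U'_k=\Pi\big(\psi_k(U'_{k-1})+W_k-a_kv_k\big).
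\]
As in Theorem~\ref{thm:main}, induction gives
$\norm{U'_k-U_k}\le(\norm{\Delta_k}-a_k)_+\le z_k$, so $U_t=U'_t$. Condition on
the history, the three maps, and $V_k$. If $\theta=0$, then
$W_k\sim\cN(V_kg_k,\rho^2I)$, so $U$ is a run of $\nsgd$ on the first dataset.
If $\theta=1$, then $W_k-a_kv_k\sim\cN(V_kg'_k,\rho^2I)$, so $U'$ is a run on the
second. Hence $T(X_t,X'_t)$ is at least the tradeoff function between the two
laws of the input.

The first coordinate of $Y_k$ is independent of the other two, and has tradeoff
function $G(\gamma_ka_k/\rho)=G(\sqrt2a_k/\rho)$. The other two coordinates are
a noisy statistic of a uniform batch. This statistic is $\sqrt2\gamma_ks\,(1,0)$
or $\sqrt2\gamma_ks\,(0,1)$ if the batch contains only the first or only the
second version of the record $i^*$, and is $0$ otherwise. Its values are within
$2\gamma_ks$ of each other. By (ii) and (iii), the tradeoff function of these
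two coordinates is at least $C_p(G(2\gamma_ks/\rho))$. The $Y_k$ are
independent, so (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd-sc}]
If the two runs share their batches and noise, each step takes a gap $z$ to at
most $cz+s$. So we may start Proposition~\ref{prop:sgd} at time $\tau-1$, with
$z_{\tau-1}=s(1-c^{\tau-1})/(1-c)$. Take $a_k=0$ and $\gamma_k=1$ for
$\tau\le k<t$, and take $a_t=c^{t-\tau+1}z_{\tau-1}$ and $\gamma_t=\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd-proj}]
Apply Proposition~\ref{prop:sgd} with $z_\tau=D$, $a_k\equiv D/(t-\tau)$, and
$\gamma_k\equiv\sqrt2$.
\end{proof}

\end{document}
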